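\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thrm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corol}{\textbf{Corollary}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\popt}{p^{(\mathrm{opt})}}
\begin{document}

\title{Sharp Time Complexity of Distributed Stochastic Optimization in Terms of State Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed minimization of a time average cost under $K$ time average constraints. The users coordinate on one of $F$ pure strategies through delayed common information. Bharath and Vaishali proved a high probability bound for independent states whose laws $\pi_t$ converge to $\pi$. Their error, like that of recent algorithms for non-stationary constraints, grows with $\sum_\tau\norm{\pi_\tau-\pi}_1$. We give an algorithm whose error depends only on \emph{partial sums} of the deviations, so that deviations of opposite sign cancel. The guarantee holds for every state sequence and every delay. It gives almost sure optimality, with no residual bias, whenever the empirical state frequencies converge. If the partial sums are bounded by $\Phi$, we show that the best possible time to reach accuracy $\epsilon$ with high confidence is of order
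$$\frac{\Phi}{\epsilon}\min\Big\{\sqrt{\log (K+1)\log F},\ \log\frac1\epsilon\Big\},$$
provided non-stationarity dominates sampling noise and $F\geq\max\{K+1,1/\epsilon\}$. The algorithm attains this time without knowing $\Phi$ or $\epsilon$.
\end{abstract}

\section{Introduction}
Many scheduling and sensing tasks ask for a small time average cost under constraints on time average penalties. The standard tool is the Drift-Plus-Penalty (DPP) method \cite{neelybook}. Neely \cite{neely} extended it to users who see only their own states and share delayed information. For i.i.d.\ states, high probability bounds are known for centralized DPP \cite{wei}. Nearly optimal rates are now also known without Slater's condition \cite{yulee}, and Markovian data are treated in \cite{kimlee}.

Bharath and Vaishali \cite{bv} analyzed the distributed problem for independent states with laws $\pi_t\to\pi$. Their main result (Theorem 3 of \cite{bv}) is a Probably Approximately Correct (PAC) bound. Its error contains $W_t/t$, where
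$$W_t\triangleq\sum_{\tau<t}\norm{\pi_\tau-\pi}_1,$$
and the radius $\delta$ of a covering of the class of possible laws. It also contains terms of order $1/V$ and $\sqrt{V/t}$, where $V$ is the DPP weight, so it decays no faster than $t^{-1/3}$. Their almost sure result (Theorem 7 of \cite{bv}) retains a bias of order $\delta$. It requires the likelihood ratios between the outcomes of different strategies to be at most $e^\kappa$, with $\kappa D\leq\log 3$ for the delay $D$.

Some price for non-stationarity is unavoidable \cite{mannor}. Later work usually measures it, as $W_t$ does, by adding the absolute deviations of the individual slots; see, for example, \cite{balseiro,liu}. The closest recent result is by Stradi et al.\ \cite{stradi}. With undelayed full feedback and a Slater condition in every slot, their average error is $\widetilde{\mathcal O}(t^{-1/2})+\mathcal O(W\log t/t)$, where $W$ is such a sum for the constraints. They also allow adversarial costs and control a stronger notion of violation, neither of which we address. Bounds of this kind say nothing about an environment that keeps oscillating, however regularly.

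A few results do use cancellation. For centralized allocation with inputs of period $q$, the error in \cite{balseiro} is of order $\sqrt{q/t}$. Jenatton et al.\ \cite{jenatton} use a partial sum statistic $M$ of the offline optimum. They obtain $M/\sqrt t$ for a general penalty on the average violation, and $M\log t/t$ for a smooth one. Their learner sees each reward before acting, and pays for the total variation of any constraint data that it does not see in advance. Asymptotic guarantees against opponents with restricted empirical frequencies appear in \cite{bernstein}. To our knowledge, the optimal dependence of the convergence time on partial sums has not been determined before.

\subsection{Main Contribution of the Paper}
Let $\Phi_t$ be the largest amount by which the total cost or penalty of a fixed strategy, over an interval of slots before $t$, differs from its mean under $\pi$. We prove the following.
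\begin{enumerate}
\item For every state sequence, non-stationarity adds at most $\Phi_t/t$ times a logarithmic factor to the error (Theorem \ref{thm:main}). The algorithm is not told $\Phi_t$, $\pi$ or the horizon.
\item In the model of \cite{bv}, the error is $\mathcal O(t^{-1/2}+D/t+\bar\Sigma_t/t)$, where $\bar\Sigma_t\leq W_t$ (Theorem \ref{thm:indep}). The quantity $\bar\Sigma_t$ can stay bounded while $W_t$ grows almost linearly. Assumptions 3 and 4 of \cite{bv}, the restriction on the delay, and the bias all disappear. Almost sure optimality also holds for dependent states (Corollary \ref{cor:as}), a case that \cite{bv} left open.
\item A lower bound (Theorem \ref{thm:lower}) shows that the logarithmic factor has the right order. This determines the convergence time up to absolute constants in the regime of Corollary \ref{cor:time}.
\end{enumerate}

Several ingredients are borrowed. Re-solving a linear program (LP) at doubling times goes back at least to \cite{awy}. Entropic regularization and the doubling trick are standard \cite{cbl}, and exponential Lyapunov functions are used for constraints in \cite{sinha}. The lower bound combines the dilemma of \cite{mannor} with martingales of maximal variation, studied by Mertens and Zamir and by Neyman \cite{neyman}. The new elements are the concave potential \eqref{eq:f} and the multiscale construction that matches it.

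Sec.~\ref{sec:model} states the problem. Sec.~\ref{sec:alg} gives the algorithm and its guarantees, Sec.~\ref{sec:lower} the lower bounds, and Sec.~\ref{sec:ex} an example. Proofs are in the appendices.

\textbf{Notation:} For a vector or matrix, $\norm{\cdot}$ is the largest absolute entry. For a vector $x$, $\max x$ is its largest entry. The probability simplex in $\mathbb R^F$ is $\Delta_F$, and $H$ is the entropy. Logarithms are natural unless marked otherwise. The letter $C$ denotes an absolute constant that may change from line to line. We put
$$\ell_K\triangleq\log(K+2),\qquad \ell_F\triangleq\log(F+K+2),\qquad L\triangleq D+1.$$
Throughout, $K\geq1$, so $1\leq\ell_K\leq\ell_F$.

\section{Motivation and Problem Statement}\label{sec:model}
Consider sensors that report events under average power limits, with event rates that follow a daily cycle. The law of the state is never close to its long run average, so $W_t$ grows linearly. Yet any fixed reporting rule performs over each full day as it would under the average law. We want an adaptive scheme that benefits from this cancellation. The difficulty is that adapting can destroy it, because the decisions become correlated with the cycle.

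We use the system model of \cite{neely,bv}. In slot $t=0,1,\ldots$, user $i\in\{1,\ldots,N\}$ sees $\omega_i(t)\in\Omega_i$ and chooses $\alpha_i(t)\in\mathcal A_i$. All these sets are finite. The joint state $\omega(t)$ and joint action $\alpha(t)$ produce $p_k(t)=p_k(\alpha(t),\omega(t))$, where $k=0$ is the cost and $k=1,\ldots,K$ are the penalties. After rescaling, the functions $p_k$ and the limits $c_1,\ldots,c_K$ take values in $[0,1]$.

The action of user $i$ may depend on $\omega_i(t)$ and on the common information. The latter consists of the states $\omega(\tau)$ with $\tau<t-D$ and, as in \cite{neely}, a shared random sequence independent of the whole state process.

A \emph{pure strategy} specifies a map $\Omega_i\to\mathcal A_i$ for each user. List these strategies as $\mathbf S^1,\ldots,\mathbf S^F$. Let $P(\omega)$ be the $(K+1)\times F$ matrix with entries $p_k(\mathbf S^m(\omega),\omega)$, and let $R_{\pi'}\triangleq\mathbb E_{\pi'}P(\omega)$ for a law $\pi'$. Fix a reference law $\pi$, unknown to the users, and write $R\triangleq R_\pi$. Define
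$$G(x)\triangleq\min\{(R\theta)_0:\ \theta\in\Delta_F,\ (R\theta)_k\leq c_k+x,\ k=1,\ldots,K\}.$$
We assume that this LP is feasible at $x=0$, and denote its value by $\popt$ and a solution by $\theta^*$.

For independent states with $\pi_t\to\pi$, this value is the optimum of problem $\mathbf P_0$ of \cite{bv}, which minimizes the limiting expected average cost over all distributed policies that meet the constraints. Indeed, the common information is then independent of the current state. The expected time averages of any policy are therefore $R\bar\theta_t+o(1)$ for some $\bar\theta_t\in\Delta_F$, and independent draws from $\theta^*$ attain $\popt$. For general states we keep $\popt$ as the benchmark.

Put $c_0\triangleq\popt$ and $\mathbf c\triangleq(c_0,\ldots,c_K)^T$. The error at time $t$ is
$$\mathcal G_t\triangleq\max_{0\leq k\leq K}\Big\{\frac1t\sum_{\tau<t}p_k(\tau)-c_k\Big\}.$$

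Let $c\geq0$ be the least constant with $G(x)\geq G(0)-cx$ for all $x\geq0$. This is the Lipschitz constant of Assumption 2 of \cite{bv}, taken at $\pi$. It is finite because $G$ is convex and piecewise linear. Let
$$\rho\triangleq\max_{\theta\in\Delta_F}\min_{k\geq1}\{c_k-(R\theta)_k\}\geq0$$
be the Slater margin. The algorithm has one parameter $\lambda\in[0,\infty]$.

\textbf{Assumption 1:} We have $\lambda\geq c$ and $\chi\triangleq2+\min\{\lambda,1/\rho\}<\infty$.

If an upper bound on $c$ is known, no Slater condition is needed. If $\rho>0$, the choice $\lambda=\infty$ needs no knowledge at all. (The proof in \cite{bv} solves the LP with tightened constraints, so it too relies on strict feasibility.) Lemma \ref{lem:need} shows that some assumption of this kind is necessary.

Divide time into \emph{blocks} $\mathcal I_0\triangleq[0,L)$ and $\mathcal I_j\triangleq[2^{j-1}L,2^jL)$, $j\geq1$.

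\textbf{Definition 1:} The \emph{discrepancy} of an interval $\mathcal I$ of slots is
$$\disc(\mathcal I)\triangleq\max_{\text{intervals }I\subseteq\mathcal I}\Big\Vert\sum_{\tau\in I}\big(P(\omega(\tau))-R\big)\Big\Vert.$$
We write $\Phi_t\triangleq\disc([0,t))$ and $\Sigma_t\triangleq\sum_j\disc(\mathcal I_j\cap[0,t))$.

Clearly $\Phi_t\leq t$. Products of $\Phi_t$ with logarithms are read as zero when $\Phi_t=0$. We have
\begin{equation}\label{eq:sigma}
\Phi_t\leq\Sigma_t\leq\Phi_t\big(3+\log_2(t/\Phi_t)\big).
\end{equation}
The first bound is the triangle inequality. For the second, block $j$ contributes at most $\min\{|\mathcal I_j|,\Phi_t\}$. Block $0$ and the blocks of length at most $\Phi_t$ together contribute at most $2\Phi_t$, and at most $1+\log_2(t/\Phi_t)$ other blocks meet $[0,t)$.

\section{Algorithm and Main Results}\label{sec:alg}
\subsection{Approximately Optimal LP}
We first estimate the unknown value $\popt$. For a $(K+1)\times F$ matrix $M$ with entries in $[0,1]$, and with the convention $\infty\cdot0=0$, define
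\begin{align*}
\val(M)&\triangleq\min\Big\{1,\ \min_{\theta\in\Delta_F}\Big[(M\theta)_0+\lambda\max_{k\geq1}\big((M\theta)_k-c_k\big)^+\Big]\Big\},\\
\mathsf C(M)&\triangleq M-(\val(M),c_1,\ldots,c_K)^T\mathbf 1^T.
\end{align*}
Let $\vartheta(M)$ minimize $\max\mathsf C(M)\theta$ over $\theta\in\Delta_F$, with a fixed rule for ties. Put $\bar A\triangleq R-\mathbf c\mathbf 1^T$, so that $\max\bar A\theta^*\leq0$.

\begin{lemma}\label{lem:lp}
Under Assumption 1, with $d=\norm{M-R}$,
$$|\val(M)-\popt|\leq(\chi-1)d,\qquad\norm{\mathsf C(M)-\bar A}\leq\chi d,\qquad\max\bar A\vartheta(M)\leq2\chi d.$$
\end{lemma}
\emph{Proof:} See Appendix \ref{app:lp}. $\blacksquare$

\subsection{The Two-Mode Algorithm}
\emph{Frame} $n\geq1$ consists of the slots $[(n-1)L,nL)$. The states of frames $1,\ldots,n$ are common information when frame $n+2$ begins. Let $\hat R_I$ be the average of $P(\omega(\tau))$ over $\tau\in I$.

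The \emph{block rule} proposes the uniform mixture in blocks $0$ and $1$, and $\vartheta(\hat R_{\mathcal I_{j-2}})$ throughout block $j\geq2$. Let $\vartheta_n$ be its proposal for frame $n$. This depends only on frames up to $n-2$.

The users also maintain the following quantities, with $A_0\triangleq0$:
\begin{gather*}
A_n\triangleq nL\,\mathsf C(\hat R_{[0,nL)}),\qquad X_n\triangleq A_n-A_{n-1},\qquad Y_n\triangleq\frac2{n+1}\sum_{s=1}^nA_s,\\
E_n\triangleq A_n-Y_n,\qquad\nu_n\triangleq\max\Big\{\norm{E_n},\ \min_{w\in\Delta_F}\max Y_nw\Big\}.
\end{gather*}
Thus $A_n$ records the cumulative excess of each strategy. It splits into a smooth trend $Y_n$ and a remainder $E_n$.

\textbf{Algorithm:} In each slot of frame $n$, the users draw a strategy from a mixture $\theta_n$, using fresh shared randomness, and each applies its own component. Set $\theta_1=\vartheta_1$ and $\theta_2=\vartheta_2$. For $n\geq1$, set $\theta_{n+2}=w_n$, where $w_n$ is found as follows.
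\begin{itemize}
\item \textbf{Step 1:} Compute
\begin{align*}
U^{(1)}_n&\triangleq\max_{0\leq n'\leq n''\leq n}\ \max\sum_{s=n'+1}^{n''}X_s\vartheta_s,\\
U^{(2)}_n&\triangleq\Big(256\,\ell_K\Big[\ell_F\max_{s\leq n}\nu_s^2+\sum_{s=1}^n\frac{\nu_s^2}{s}\Big]+\ell_FL^2n\Big)^{1/2},\\
U_n&\triangleq\max\Big\{L,\ \max_{s\leq n}\norm{X_s},\ \min\{U^{(1)}_n,U^{(2)}_n\}\Big\}.
\end{align*}
The \emph{budget} $B_n$ is the least number $2^iL$, with integer $i\geq0$, that is at least $U_n$. The \emph{mode} is 1 if $U^{(1)}_n\leq B_n$, and 2 otherwise. A \emph{stage} is a maximal run of indices $n$ with the same budget and mode.

\item \textbf{Step 2:} In mode 1, put $w_n=\vartheta_{n+2}$.

\item \textbf{Step 3:} In mode 2, let $n_1$ be the first index of the current stage. Put
$$\eta\triangleq\frac{\ell_K}{B_n},\qquad\beta\triangleq\frac{\ell_F}{B_n},\qquad h(x)\triangleq\frac{e^{4\eta x}-1}{4\eta},\qquad Q(n)\triangleq\sum_{s=n_1+1}^nX_s\theta_s.$$
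Let $w_n$ maximize
\begin{equation}\label{eq:f}
f_n(w)\triangleq\frac1\eta\log\sum_{k=0}^K\exp\Big\{\eta\big[Q_k(n)-(E_nw)_k-h((Y_nw)_k)\big]\Big\}+\frac{H(w)}\beta
\end{equation}
over $\mathcal D_n\triangleq\{w\in\Delta_F:\max Y_nw\leq1/(8\eta)\}$.
\end{itemize}

The vector $Q(n)$ plays the role of the virtual queues of DPP. If $h$ were the identity, $f_n$ would be a smoothed measure of how far the queues exceed what the mixture $w$ has accumulated. That function need not be concave, since $A_n$ grows linearly. Applying $h$ to the trend restores concavity, and the entropy then has to compensate only for the small remainder $E_n$.

\begin{lemma}\label{lem:stage}
Step 3 maximizes a strongly concave function over a nonempty polytope. If a stage of either mode has budget $B$ and first index $n_1$, then for every $n$ in the stage,
$$\max\sum_{s=n_1}^nX_s\theta_s\leq6B.$$
\end{lemma}
\emph{Proof:} See Appendix \ref{app:stage}. $\blacksquare$

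This leads to the main result, which makes no probabilistic assumption on the states.

\begin{thrm}\label{thm:main}
Let Assumption 1 hold. For every state sequence, every $D\geq0$, every $t\geq1$ and every $\gamma\in(0,1)$, with probability at least $1-\gamma$ over the shared randomness,
$$\mathcal G_t\leq C\,\frac{D+1+\mathcal R_t}{t}+\sqrt{\frac{\log((K+1)/\gamma)}{2t}},$$
where
$$\mathcal R_t\triangleq\min\Big\{\chi\Sigma_t,\ \ \chi\Phi_t\sqrt{\ell_K\big(\ell_F+\log(t/\Phi_t)\big)}+\sqrt{\ell_F(D+1)t}\Big\}.$$
\end{thrm}
\emph{Proof:} See Appendix \ref{app:main}. $\blacksquare$

To compare with \cite{bv}, suppose that the states are independent with laws $\pi_\tau$. With $I$ ranging over intervals, put
$$\bar\Sigma_t\triangleq\sum_j\ \max_{I\subseteq\mathcal I_j\cap[0,t)}\Big\Vert\sum_{\tau\in I}(\pi_\tau-\pi)\Big\Vert_1\ \leq\ W_t.$$

\begin{thrm}\label{thm:indep}
Let Assumption 1 hold and let the states be independent. Fix $t\geq1$ and $\gamma\in(0,1)$.
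\begin{enumerate}
\item With probability at least $1-\gamma$,
\begin{equation}\label{eq:indep}
\mathcal G_t\leq C\chi\Big(\frac{\bar\Sigma_t}t+\sqrt{\frac{\ell_F+\log(1/\gamma)}t}\Big)+C\,\frac{D+1}t.
\end{equation}
\item Suppose, as in \cite{bv}, that the users know $M_\delta$ laws, one of which is within $\delta$ of $\pi$ in $\norm{\cdot}_1$. Then a variant of the block rule satisfies \eqref{eq:indep} with $\ell_F$ replaced by $\ell_K+\log M_\delta$ and with $C\chi\delta$ added.
\end{enumerate}
\end{thrm}
\emph{Proof:} See Appendix \ref{app:indep}. $\blacksquare$

The second part shows that the dependence on metric entropy in \cite{bv} is still available when it is smaller than $\log F$.

\subsection{Almost Sure Convergence}
\begin{corol}\label{cor:as}
Let Assumption 1 hold, and suppose that the empirical distribution of the states converges to $\pi$ almost surely. Then, for every $D\geq0$, almost surely,
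$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}p_0(\tau)\leq\popt\quad\text{and}\quad\limsup_{t\to\infty}\frac1t\sum_{\tau<t}p_k(\tau)\leq c_k,\quad k=1,\ldots,K.$$
\end{corol}
\emph{Proof:} Condition on a state sequence whose frequencies converge. Then $\Phi_t\leq2\max_{s\leq t}s\norm{\hat R_{[0,s)}-R}=o(t)$, so $\Sigma_t=o(t)$ by \eqref{eq:sigma}. Apply Theorem \ref{thm:main} with $\gamma=(t+1)^{-2}$ and the Borel--Cantelli lemma. $\blacksquare$

By the strong law of large numbers, this includes the model of \cite{bv}. It also includes periodic sequences and all stationary ergodic processes, with no condition on mixing.

\section{Lower Bound on the Convergence Time}\label{sec:lower}
The next result uses deterministic, eventually constant state sequences, with $\pi$ the point mass at the final state. Such states are independent and have convergent laws, so they fit the state model of \cite{bv}.

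\begin{thrm}\label{thm:lower}
Let $F\geq K+1$, $\Phi\geq6$ and $t\geq e^5\Phi$. There is a two-user system with $K$ constraints and at most $F$ pure strategies that has the following property. For every algorithm, even with $D=0$ and with $\Phi$, $t$ and $\popt$ known, some eventually constant state sequence has $c=0$, $\sup_s\Phi_s\leq\Phi$, and
$$\Pr\Big\{\mathcal G_t\geq\frac{\Phi}{Ct}\min\big\{\sqrt{\ell_K\ell_F},\ \log(t/\Phi)\big\}\Big\}\geq\frac1{5\log(t/\Phi)}.$$
\end{thrm}
\emph{Proof:} See Appendix \ref{app:lower}. $\blacksquare$

Fix $K$, $F$, $D$ and $\Phi$. Call a state sequence and a law $\pi$ \emph{admissible} if the LP is feasible, $c\leq1$ and $\sup_s\Phi_s\leq\Phi$. Let $T^*(\epsilon,\gamma)$ be the least $T$ with the following property: every system with $K$ constraints and at most $F$ pure strategies has an algorithm with $\Pr\{\mathcal G_t>\epsilon\}\leq\gamma$ for all $t\geq T$ and all admissible pairs.

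\begin{corol}\label{cor:time}
Let $\epsilon$ be below a suitable absolute constant, and suppose that
$$F\geq\max\Big\{K+1,\frac1\epsilon\Big\},\qquad\gamma<\frac1{10\log(1/\epsilon)},\qquad\Phi\geq\frac{(D+1)\ell_F+\log(1/\gamma)}\epsilon.$$
Then, with absolute implied constants,
$$T^*(\epsilon,\gamma)=\Theta\Big(\frac\Phi\epsilon\min\big\{\sqrt{\ell_K\ell_F},\ \log(1/\epsilon)\big\}\Big).$$
The algorithm of Sec.~\ref{sec:alg} with $\lambda=1$ attains this order.
\end{corol}
\emph{Proof:} See Appendix \ref{app:time}. $\blacksquare$

The condition on $\Phi$ says that non-stationarity, rather than sampling noise or delay, is the bottleneck. The condition on $F$ is mild in distributed systems, where $F=\prod_i|\mathcal A_i|^{|\Omega_i|}$. Finally, Assumption 1 cannot simply be deleted.

\begin{lemma}\label{lem:need}
There is a system, with a feasible LP for every $\pi$, in which no single algorithm has $\limsup_t\mathcal G_t\leq0$ almost surely for all independent state processes with convergent laws.
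\end{lemma}
\emph{Proof:} See Appendix \ref{app:need}. $\blacksquare$

\section{An Example}\label{sec:ex}
Return to the sensors of Sec.~\ref{sec:model}, and let the states be independent with a slowly fading cycle,
$$\pi_\tau=\pi+(\tau+1)^{-\zeta}(-1)^{\lfloor\tau/q\rfloor}\psi.$$
Here $q$ is a positive integer, $0<\zeta<1/2$, and $\psi\neq0$ is such that $\pi\pm\psi$ are probability laws. Then $W_t/t$ is of order $t^{-\zeta}$. Any bound containing this term certifies accuracy $\epsilon$ only after order $\epsilon^{-1/\zeta}$ slots.

The signs $(-1)^{\lfloor\tau/q\rfloor}$ sum to at most $q$ in absolute value over any interval. By summation by parts, a block starting at slot $s$ contributes at most $q(s+1)^{-\zeta}\norm\psi_1$ to $\bar\Sigma_t$. Hence $\bar\Sigma_t=\mathcal O(q/\zeta)$ for all $t$. For a fixed system, confidence level and $\zeta$, Theorem \ref{thm:indep} gives the convergence time
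$$\mathcal O\big(\epsilon^{-2}+(q+D)/\epsilon\big).$$
For $\zeta=0.1$, the exponent of $1/\epsilon$ falls from $10$ to $2$.

\section{Concluding Remarks}
The convergence time of distributed stochastic optimization is controlled by partial sums of the deviations from a reference law. This yields a PAC bound for arbitrary state sequences and delays, almost sure optimality without bias, and a matching lower bound.

Two limitations remain. First, when $K+1\leq F<1/\epsilon$, our upper and lower bounds can differ by a factor of order $\sqrt{\log(1/\epsilon)/\log F}$. Second, for dependent states our benchmark is the LP value, and a policy that predicts the state from its past may do better than that value.

\appendices
\section{Proof of Lemma \ref{lem:lp}}\label{app:lp}
Write $x(M,\theta)=\max_{k\geq1}((M\theta)_k-c_k)^+$. For every $\theta$, we have $(R\theta)_0\geq G(x(R,\theta))\geq\popt-c\,x(R,\theta)$. Since $\lambda\geq c$,
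$$(M\theta)_0+\lambda x(M,\theta)\geq(R\theta)_0+c\,x(R,\theta)-(1+c)d\geq\popt-(1+c)d.$$
As $\popt\leq1$, this gives $\val(M)\geq\popt-(1+c)d$. If $\lambda<\infty$, the choice $\theta=\theta^*$ gives $\val(M)\leq\popt+(1+\lambda)d$.

Now suppose that $\rho>0$, and let $\theta^\circ$ attain the Slater margin. If $d\geq\rho$, then $\val(M)\leq1\leq d/\rho$. If $d<\rho$, the mixture $\theta=(1-d/\rho)\theta^*+(d/\rho)\theta^\circ$ has $x(M,\theta)=0$. In both cases $\val(M)\leq\popt+(1+1/\rho)d$.

Also $c\leq1/\rho$. Indeed, a mixture with violation $x$ becomes feasible when weight $x/(x+\rho)$ is moved to $\theta^\circ$, and this raises its cost by at most $x/\rho$.

These bounds prove the first claim, and the second follows from it. Finally,
$$\max\bar A\vartheta(M)\leq\max\mathsf C(M)\vartheta(M)+\chi d\leq\max\mathsf C(M)\theta^*+\chi d\leq2\chi d.\quad\blacksquare$$

\section{Proof of Lemma \ref{lem:stage}}\label{app:stage}
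Every index $s$ in the stage has $\norm{X_s}\leq B$. In mode 1, the terms $s=n_1$ and $s=n_1+1$ therefore contribute at most $2B$. For the remaining terms $\theta_s=\vartheta_s$, so they contribute at most $U^{(1)}_n\leq B$.

In mode 2, we have $U^{(1)}_n>B\geq U_n$, and so $U^{(2)}_n\leq B$. Throughout the stage, this implies
\begin{equation}\label{eq:small}
\nu_n\leq\frac1{16\eta}\leq\frac B{16},\qquad4\eta\beta\nu_n^2\leq1,\qquad\beta L^2n+16\eta\sum_{s=1}^n\frac{\nu_s^2}s\leq B.
\end{equation}
By the definition of $\nu_n$, some $w_n^\circ\in\Delta_F$ has $\max Y_nw_n^\circ\leq\nu_n$. Thus $\mathcal D_n$ is nonempty.

Put $g(x)=h(x)-x$. The function $g$ is convex, and $g'(x)=e^{4\eta x}-1$ has the sign of $x$. For $x\leq1/(8\eta)$ we have $h'(x)\leq e^{1/2}<2$, and therefore
\begin{equation}\label{eq:h}
h''(x)=4\eta h'(x)\geq2\eta h'(x)^2,\qquad|g'(x)|\leq8\eta|x|.
\end{equation}
Denote the square bracket in \eqref{eq:f} by $\xi_{n,k}(w)$. Equivalently,
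\begin{equation}\label{eq:xi}
\xi_{n,k}(w)=Q_k(n)-(A_nw)_k-g((Y_nw)_k).
\end{equation}

\emph{1) Concavity.} Fix $w\in\mathcal D_n$ and a direction $z$. Let $u$ be the probability vector with $u_k\propto e^{\eta\xi_{n,k}(w)}$. Let $\xi_k'$ and $\xi_k''$ be the derivatives of $\xi_{n,k}$ along $z$, and let $h_k'$ and $h_k''$ be those of $h$ at $(Y_nw)_k$. The second derivative along $z$ of the first term of \eqref{eq:f} is
\begin{align*}
\sum_ku_k\xi_k''+\eta\operatorname{Var}_u(\xi')&\leq\sum_ku_k\Big[\big(2\eta(h_k')^2-h_k''\big)(Y_nz)_k^2+2\eta(E_nz)_k^2\Big]\\
&\leq2\eta\nu_n^2\norm z_1^2\leq\frac{\norm z_1^2}{2\beta},
\end{align*}
by \eqref{eq:h} and \eqref{eq:small}. The entropy is $1$-strongly concave on $\Delta_F$ for $\norm\cdot_1$. Hence $f_n$ is $1/(2\beta)$-strongly concave on $\mathcal D_n$. With $\Lambda_n\triangleq f_n(w_n)$, it follows that
\begin{equation}\label{eq:sc}
f_n(w)\leq\Lambda_n-\frac{\norm{w-w_n}_1^2}{4\beta},\qquad w\in\mathcal D_n.
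\end{equation}

\emph{2) Motion of the trend.} Let $n>n_1$, so that $n\geq2$. From $(n+1)Y_n=nY_{n-1}+2A_n$ and $A_n=Y_n+E_n$, we get
$$Y_n=Y_{n-1}+\frac{Y_{n-1}+2E_n}{n-1}.$$
Fix $w\in\mathcal D_n$ and $k$. Put $x=(Y_{n-1}w)_k$, $x'=(Y_nw)_k$ and $y=(E_nw)_k$. Then $|y|\leq\nu_n$ and $x'-x=(x+2y)/(n-1)$.

If $x>1/(8\eta)$, then $x>2\nu_n$ by \eqref{eq:small}. This gives $x'>x$, which contradicts $w\in\mathcal D_n$. Hence $\mathcal D_n\subseteq\mathcal D_{n-1}$.

Next, $g'(x)(x+2y)\geq|g'(x)|(|x|-2\nu_n)$. The right side is nonnegative if $|x|\geq2\nu_n$. Otherwise, by \eqref{eq:h}, it is at least $-8\eta|x|(2\nu_n-|x|)\geq-8\eta\nu_n^2$. Convexity of $g$ now gives
\begin{equation}\label{eq:g}
g(x')-g(x)\geq\frac{g'(x)(x+2y)}{n-1}\geq-\frac{16\eta\nu_n^2}n.
\end{equation}

\emph{3) Drift.} The matrix $X_n$ is a sum of $L$ matrices with entries in $[0,1]$ and one matrix with identical columns. Thus $\norm{X_n(\theta_n-w)}\leq\frac L2\norm{\theta_n-w}_1$. By \eqref{eq:xi} and \eqref{eq:g}, for all $k$ and $w\in\mathcal D_n$,
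$$\xi_{n,k}(w)-\xi_{n-1,k}(w)\leq\frac L2\norm{\theta_n-w}_1+\frac{16\eta\nu_n^2}n.$$
The same bound therefore holds for $f_n(w)-f_{n-1}(w)$. Take $w=w_n\in\mathcal D_{n-1}$ and apply \eqref{eq:sc} at index $n-1$. With $d_n\triangleq\norm{w_n-w_{n-1}}_1$, we obtain
$$\Lambda_n\leq\Lambda_{n-1}-\frac{d_n^2}{4\beta}+\frac L2\norm{\theta_n-w_n}_1+\frac{16\eta\nu_n^2}n.$$
For $n=n_1+1$, the norm is at most $2$. For $n\geq n_1+2$, we have $\theta_n=w_{n-2}$, so it is at most $d_n+d_{n-1}$. Sum over the stage, and use $Ld-d^2/(4\beta)\leq\beta L^2$, \eqref{eq:small} and $L\leq B$. This gives
$$\Lambda_n\leq\Lambda_{n_1}+L+\beta L^2n+16\eta\sum_{s=1}^n\frac{\nu_s^2}s\leq\Lambda_{n_1}+2B.$$

\emph{4) Endpoints.} Since $Q(n_1)=0$ and $h\geq-1/(4\eta)$,
$$\Lambda_{n_1}\leq\frac{\log(K+1)}\eta+\nu_{n_1}+\frac1{4\eta}+\frac{\log F}\beta\leq\Big(2+\frac5{16}\Big)B.$$
Since $h$ is increasing and $h(\nu_n)\leq2\nu_n$, for every $k$ we have
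$$\Lambda_n\geq f_n(w_n^\circ)\geq Q_k(n)-3\nu_n\geq Q_k(n)-\frac{3B}{16}.$$
Hence $\max Q(n)\leq9B/2$. The term $s=n_1$ adds at most $B$. $\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume $t\geq L$, since $\mathcal G_t\leq1$. Let $n=\lfloor t/L\rfloor$. Write $\theta(\tau)$ and $\vartheta(\tau)$ for the mixtures of the algorithm and of the block rule in slot $\tau$.

\emph{1) Summing over stages.} The sequences $B_s$ and $U^{(1)}_s$ are nondecreasing. Each budget is therefore used in at most two stages. Lemma \ref{lem:stage} and a geometric sum give
$$\max\sum_{s=1}^nX_s\theta_s\leq24B_n\leq48U_n.$$
By Lemma \ref{lem:lp}, for $s\leq n$ there are vectors $b_s$ such that
\begin{equation}\label{eq:A}
A_s=\sum_{\tau<sL}\big(P(\omega(\tau))-\mathbf c\mathbf 1^T\big)-b_s\mathbf 1^T,\qquad\norm{b_s}\leq\chi\Phi_t,\qquad\norm{A_s-sL\bar A}\leq\chi\Phi_t.
\end{equation}
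The vectors $b_s$ telescope, because mixtures sum to one. Fewer than $L$ slots before $t$ lie beyond frame $n$. Thus
\begin{equation}\label{eq:frac}
\max\sum_{\tau<t}\big(P(\omega(\tau))\theta(\tau)-\mathbf c\big)\leq48U_n+\chi\Phi_t+L.
\end{equation}
By \eqref{eq:A}, we also have $\norm{X_s}\leq L+2\chi\Phi_t$ for $s\leq n$.

\emph{2) Bound on $U^{(1)}_n$.} Let $I\subseteq[0,t)$ be an interval that meets block $j\geq2$. The block rule is constant on $\mathcal I_j$. Lemma \ref{lem:lp} gives
$$\max\sum_{\tau\in I\cap\mathcal I_j}\big(P(\omega(\tau))\vartheta(\tau)-\mathbf c\big)\leq2\chi\frac{|\mathcal I_j|}{|\mathcal I_{j-2}|}\disc(\mathcal I_{j-2})+\disc(\mathcal I_j\cap[0,t)).$$
The ratio of lengths is at most $4$, and blocks $0$ and $1$ contribute at most $2L$. Summing over $j$ and using \eqref{eq:A}, we get
$$U^{(1)}_n\leq2L+9\chi\Sigma_t+2\chi\Phi_t.$$

\emph{3) Bound on $U^{(2)}_n$.} Averaging \eqref{eq:A} gives $\norm{Y_s-sL\bar A}\leq2\chi\Phi_t$. So $\norm{E_s}\leq3\chi\Phi_t$ and $\max Y_s\theta^*\leq2\chi\Phi_t$. Moreover, $\norm{A_s}$ and $\norm{Y_s}$ are at most $sL$. Hence $\nu_s\leq3\chi\min\{\Phi_t,sL\}$. Splitting the sum at $s=\Phi_t/L$ yields
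$$\sum_{s=1}^n\frac{\nu_s^2}s\leq9\chi^2\Phi_t^2\big(2+\log(t/\Phi_t)\big).$$
Therefore
$$U^{(2)}_n\leq48\chi\Phi_t\sqrt{\ell_K\big(\ell_F+2+\log(t/\Phi_t)\big)}+\sqrt{\ell_FLt}.$$
Since $\chi\Phi_t\leq\mathcal R_t$, the right side of \eqref{eq:frac} is at most $C(L+\mathcal R_t)$.

\emph{4) Sampling.} The mixtures depend only on the states, and not on the strategies drawn. For a fixed state sequence and each $k$, the variables $p_k(\tau)\in[0,1]$ are thus independent, with means $(P(\omega(\tau))\theta(\tau))_k$. Hoeffding's inequality and a union bound over $k$ complete the proof. $\blacksquare$

\section{Proof of Theorem \ref{thm:indep}}\label{app:indep}
Let $\mathcal F$ be a nonempty finite family of functions from the state space to $[0,1]$. We claim that, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:conc}
\sum_j\max_{\phi\in\mathcal F}\ \max_{I\subseteq\mathcal I_j\cap[0,t)}\Big|\sum_{\tau\in I}\big(\phi(\omega(\tau))-\mathbb E_\pi\phi\big)\Big|\leq\bar\Sigma_t+C\sqrt{t\log(2|\mathcal F|/\gamma)}.
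\end{equation}
The differences $\mathbb E_{\pi_\tau}\phi-\mathbb E_\pi\phi$ contribute at most $\bar\Sigma_t$. For the centered terms, let $j_t$ be the last block that meets $[0,t)$. Block $j_t-i$ has at most $2^{1-i}t$ slots before $t$. Apply the maximal form of Hoeffding's inequality to this block, with a union bound over $\mathcal F$ and total failure probability $2^{-i-2}\gamma$. Its centered interval sums are then at most $C\sqrt{2^{-i}t\,(i+\log(2|\mathcal F|/\gamma))}$. Summing over $i$ proves \eqref{eq:conc}.

For part 1, let $\mathcal F$ consist of the $(K+1)F$ entries of $P$. The left side of \eqref{eq:conc} is then $\Sigma_t$. Apply Theorem \ref{thm:main} conditionally on the states, with $\gamma/2$.

For part 2, let $\mathcal P_1,\ldots,\mathcal P_{M_\delta}$ be the known laws. Let $\mathcal F$ consist of the indicators of the sets $\{\omega:\mathcal P_i(\omega)>\mathcal P_{i'}(\omega)\}$, so that $|\mathcal F|\leq M_\delta^2$. Let $\mu_j$ be the empirical law of block $j$. Choose $\hat\pi_j$ among the known laws to minimize $\max_{\phi\in\mathcal F}|\mathbb E_{\hat\pi_j}\phi-\mathbb E_{\mu_j}\phi|$. This is Yatracos' minimum distance estimate. By Theorem 6.3 of \cite{dl}, it satisfies
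$$\norm{\hat\pi_j-\pi}_1\leq3\delta+4\max_{\phi\in\mathcal F}|\mathbb E_{\mu_j}\phi-\mathbb E_\pi\phi|.$$
The variant plays $\vartheta(\tau)=\vartheta(R_{\hat\pi_{j-2}})$ in block $j\geq2$. Write
$$p_k(\tau)-c_k=\big[p_k(\tau)-(R_{\pi_\tau}\vartheta(\tau))_k\big]+\big((R_{\pi_\tau}-R)\vartheta(\tau)\big)_k+\big(\bar A\vartheta(\tau)\big)_k.$$
The first terms are bounded martingale differences. With probability at least $1-\gamma/2$, Azuma's inequality bounds their sums by $C\sqrt{t(\ell_K+\log(1/\gamma))}$ for all $k$. The second terms sum to at most $\bar\Sigma_t$, since the mixture is constant on blocks. By Lemma \ref{lem:lp}, the third terms sum to at most $2L+6\chi\delta t$ plus $32\chi$ times the left side of \eqref{eq:conc}. $\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{1) Parameters.} Put $\ell_0=\lfloor\log_2(K+1)\rfloor$, $J_0=\lfloor\log_2F\rfloor$ and $n_0=\lfloor\frac15\log(t/\Phi)\rfloor$. All three are at least $1$, and $J_0\geq\ell_0$. Let
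$$\ell=\min\{\ell_0,n_0\},\qquad r=\big\lfloor\min\{\sqrt{J_0/\ell},\ n_0/\ell\}\big\rfloor\geq1,\qquad J=\ell r^2,\qquad a=\Phi/6.$$
Then $2^\ell\leq K+1$, $2^J\leq F$ and $\ell r\leq n_0$. Checking the cases $\ell=\ell_0$ and $\ell=n_0$ separately gives
\begin{equation}\label{eq:lr}
\ell r\geq\tfrac12\min\{\sqrt{\ell_0J_0},\,n_0\}\geq C^{-1}\min\{\sqrt{\ell_K\ell_F},\,\log(t/\Phi)\}.
\end{equation}

User 1 has a single state and the action set $\{\pm1\}^J$. User 2 has a single action. Its state is a matrix, taken from the finite set of matrices that occur below. If user 1 plays $b$, then $p_k$ is $1/2$ plus the entry $(k,b)$ of this matrix. All constraint limits are $1/2$. Give the rows $k=0,\ldots,K$ labels $y(k)\in\{\pm1\}^\ell$ so that every label occurs.

\emph{2) A random state sequence.} Let $\sigma_1,\ldots,\sigma_J$ be independent uniform signs, one for each of $J$ \emph{trials}. Divide the trials into $\ell$ consecutive groups of size $r^2$, and let $i(j)$ be the group of trial $j$.

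Each group has a walk that starts at $0$. At trial $j$, the walk of group $i(j)$ moves by $\sigma_j/r$, unless it has already reached $\pm1$. Let $z_j^-$ and $z_j^+$ be its values before and after trial $j$, and let $\bar z_i$ be the final value of walk $i$. Define $v_j\in[-1,1]^{K+1}$ by
$$v_{j,k}=\tfrac12\big(y_{i(j)}(k)-z_j^-\big).$$

The first $t_0=\lceil4ar\rceil$ states are zero matrices. Trial $j$ occupies the slots $[t_{j-1},t_j)$ and has two halves, each of $d_j=\lceil t_{j-1}/r\rceil$ slots. We have $4a\leq d_j\leq2t_{j-1}/r$, and so
$$t_J\leq t_0(1+4/r)^J\leq5ar\,e^{4\ell r}\leq\Phi e^{5\ell r}\leq t.$$

Call $b$ \emph{alive} in trial $j$ if $b_i=\sigma_i$ for all $i<j$. The columns of the states are as follows.
\begin{itemize}
\item An action $b$ alive in trial $j$ has column $-ab_jv_j/d_j$ in each slot of the first half, and $a\sigma_jv_j/d_j$ in each slot of the second half.
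\item An action that first differs from $\sigma$ at index $j$ has column $(a/t_j)\mathbf 1$ from slot $t_j$ on.
\item The action $\sigma$ has the zero column from slot $t_J$ on.
\end{itemize}
All entries lie in $[-1/4,1/4]$, and the state is constant from slot $t_J$ on. The final matrix is nonnegative and has a zero column. Hence $G(x)=1/2$ for all $x\geq0$, so $\popt=1/2$ and $c=0$.

\emph{3) Discrepancy.} Suppose that $b$ first differs from $\sigma$ at $j$. Its columns sum to zero over each earlier trial, so their prefix sums up to time $t_j$ have norm at most $2a$. Subtracting the final column $(a/t_j)\mathbf 1$ from every slot changes these sums by at most $a$. After time $t_j$, the centered prefix sums do not change. For $b=\sigma$, the prefix sums have norm at most $a$. Hence $\Phi_s\leq6a=\Phi$ for all $s$.

\emph{4) Loss of an algorithm.} Fix the algorithm's randomness. Let $x_j\in[-1,1]$ be the average of $b_j\mathbf 1\{b\text{ alive}\}$ over the actions $b$ played in the first half of trial $j$. Let $s_j\in[0,1]$ be the fraction of the second half in which an alive action is played. Then $x_j$ depends only on $\sigma_1,\ldots,\sigma_{j-1}$, and $s_j$ only on $\sigma_1,\ldots,\sigma_j$.

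An action that is not alive in trial $j$ has all entries at least $a/t_{j-1}$, and $d_j/t_{j-1}\geq1/r$. All entries outside the trials are nonnegative. Therefore, for every $k$,
\begin{equation}\label{eq:excess}
\sum_{\tau<t}(p_k(\tau)-c_k)\geq a\sum_{j=1}^J\Big[(\sigma_js_j-x_j)v_{j,k}+\frac{1-s_j}r\Big].
\end{equation}
For each label $y$, put mass $\prod_i(1+y_i\bar z_i)/2$ on one row with that label. This defines a probability vector on the rows under which $y_i(k)$ has mean $\bar z_i$. Averaging \eqref{eq:excess} with it gives
$$t\,\mathcal G_t\geq Z\triangleq a\sum_{j=1}^J\Big[(\sigma_js_j-x_j)\frac{\bar z_{i(j)}-z_j^-}2+\frac{1-s_j}r\Big].$$

Let $m_j$ be the indicator that the walk moves at trial $j$. The walks are martingales, so
$$\mathbb E\big[x_j(\bar z_{i(j)}-z_j^-)\big]=0,\qquad\mathbb E\big[\sigma_js_j(\bar z_{i(j)}-z_j^-)\big]=\mathbb E\big[\sigma_js_j(z_j^+-z_j^-)\big]=\frac{\mathbb E[s_jm_j]}r.$$
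The $j$th bracket in $Z$ thus has expectation at least $\mathbb Em_j/(2r)$.

The expected number of moves in group $i$ equals $r^2\mathbb E\bar z_i^2\geq r^2\Pr\{|\bar z_i|=1\}$. It is also at least $r^2\Pr\{|\bar z_i|<1\}$, since a walk that never reaches $\pm1$ moves at every trial. So it is at least $r^2/2$, and $\mathbb EZ\geq a\ell r/4$.

We always have $Z\leq3aJ=3a\ell r^2$. It follows that
$$\Pr\{Z>a\ell r/8\}\geq\frac1{24r}\geq\frac1{5\log(t/\Phi)}.$$
After averaging over the algorithm's randomness, some fixed $\sigma$ satisfies the same bound. Now use \eqref{eq:lr}. $\blacksquare$

\section{Proof of Corollary \ref{cor:time}}\label{app:time}
Let $\mu=\min\{\sqrt{\ell_K\ell_F},\log(1/\epsilon)\}\geq1$.

For the upper bound, take $\lambda=1$, so that $\chi\leq3$. The right side of \eqref{eq:sigma} and the second expression in $\mathcal R_t$ increase with $\Phi_t$ on $(0,t]$. For $y=t/\Phi\geq1$, Theorem \ref{thm:main} therefore gives, with probability at least $1-\gamma$,
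$$\mathcal G_t\leq\frac Cy\min\Big\{3+\log_2y,\ \sqrt{\ell_K(\ell_F+\log y)}\Big\}+\frac{CL}t+C\sqrt{\frac{L\ell_F+\log(1/\gamma)}t}.$$
The right side decreases with $t$. Take $y=C_1\mu/\epsilon$ with $C_1\geq1$. Then $\log y\leq(2+\log C_1)\log(1/\epsilon)$, and $\log(1/\epsilon)\leq\ell_F$. So the first term is at most $C\epsilon(2+\log C_1)/C_1$. By the condition on $\Phi$, the other terms are at most $C\epsilon/\sqrt{C_1}$. For a large absolute $C_1$, the total is at most $\epsilon$.

For the lower bound, take $t=\lceil\Phi\mu/(C_2\epsilon)\rceil$ with a large absolute $C_2$. For small $\epsilon$, we have $\Phi\geq6$, $t\geq e^5\Phi$ and
$$\tfrac12\log(1/\epsilon)\leq\log(t/\Phi)\leq2\log(1/\epsilon).$$
Theorem \ref{thm:lower} then gives $\mathcal G_t\geq\Phi\mu/(Ct)>\epsilon$ with probability at least $1/(10\log(1/\epsilon))>\gamma$. Hence $T^*(\epsilon,\gamma)>t$. $\blacksquare$

\section{Proof of Lemma \ref{lem:need}}\label{app:need}
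User 2 has one action and sees a Bernoulli state $\omega(\tau)$ of mean $q_\tau$. User 1 has a single state, and either idles or transmits. Idling has cost $1$ and penalty $0$. Transmitting has cost $0$ and penalty $\omega(\tau)$. Let $c_1=0$. Then $\popt=1$ if $\lim q_\tau>0$, and $\popt=0$ if $\lim q_\tau=0$.

Suppose that an algorithm succeeds for every convergent sequence $q_\tau$. By bounded convergence, $\mathbb E\max\{\mathcal G_t,0\}\to0$ in each case. If $q_\tau$ is eventually a positive constant, the expected fraction of transmissions must then tend to $0$. So the expected average cost tends to $1$.

Now, for $i=1,2,\ldots$ in turn, hold $q_\tau=2^{-i}$ for at least one slot and until the expected average cost exceeds $1/2$. Each phase ends, by the preceding paragraph. The resulting deterministic sequence has $q_\tau\to0$, so $\popt=0$. Yet the expected average cost exceeds $1/2$ infinitely often, which is a contradiction. $\blacksquare$

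\end{document}
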